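# Provably Good Reinforcement Learning from Realizability and Locally Certified Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for value-based reinforcement learning (RL) usually rest on a coverage condition and on Bellman completeness. Pessimism weakens the first requirement, but with a fixed batch the second cannot simply be replaced by realizability. We show that it can be replaced when the batch is allowed to grow, provided coverability follows from constraints on individual state-action pairs. Our algorithm needs only a class containing $Q^\star$ and a valid set of such constraints. Its regret is $\widetilde O(H\sqrt{(C+H^2)T\log|\mathcal F|})$, where $C$ is the certified coverability. It uses no completeness, density ratio class or resets. We obtain $\sqrt T$ regret from $Q^\star$-realizability for contextual MDPs with arbitrary context-dependent dynamics, for arbitrary MDPs when the greedy policies have bounded spanning capacity, and for input-driven MDPs in which only the inputs are modeled. For every family of dynamics defined by local constraints, we also characterize the sample complexity of learning under realizability, up to polynomial factors.

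## 1 Introduction

A practitioner who fits action values would like it to be enough that the function class contains the right answer. Theory usually asks for two more things. The data must cover the relevant states, and the class must be closed under Bellman backups.

Liu, Swaminathan, Agarwal and Brunskill [1] relaxed the first requirement. They filter poorly covered pairs out of the backup and compete with every policy that the batch supports. They assume bounded occupancy densities and retain completeness, now for the filtered operators. Later lower bounds explain why some condition beyond realizability was needed: with a fixed batch, realizability is insufficient even if all policies are covered [2, 3].

Many algorithms, however, train on a batch that they keep enlarging. In that setting, bounded occupancy densities become the condition known as *coverability*, which permits efficient exploration under completeness [4]. Completeness can be exchanged for a class of density ratios [5], a full model class [6], or the ability to reset a simulator [7]. We ask when none of these is necessary.

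The question already arises in a simple clinical model. Each patient has a high-dimensional record and moves among a few clinical states, with transition probabilities that depend on the record in an unknown way. Suppose we can represent the value of each treatment. With a single decision this is a realizable contextual bandit, which is learnable [8]. With several decisions, the guarantees we know for general contexts require a model of the transitions [9–12] or one of the assumptions above.

**Our contributions.** We call coverability *locally certified* if it holds for every kernel whose rows satisfy given constraints, one constraint set per state-action pair. The bound on transition densities that [1, Appendix B] uses to justify its density assumption is such a certificate. So is the fact that a patient's record stays fixed during an episode. We prove the following.

- Realizability and a local certificate give $\sqrt T$ regret, even if the certificate must itself be selected from a class (Theorem 1). The dependence on $C$, $T$ and $\log|\mathcal F|$ is optimal up to logarithmic factors.
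- Contextual MDPs with $S$ states and $A$ actions have regret $\widetilde O(H\sqrt{SAT\log|\mathcal Q|})$ for any class $\mathcal Q$ containing $Q^\star$. Nothing else is assumed about rewards or transitions (Corollary 1).
- Bounded spanning capacity, which is insufficient for agnostic online RL [13], is sufficient when $Q^\star$ is realizable (Corollary 2).
- For any locally constrained family of dynamics, one growth function determines the sample complexity up to polynomial factors. The lower bound holds even when the kernel is known (Theorem 2).

## 2 Problem Setting

An MDP has finite but arbitrarily large disjoint layers $\mathcal X_1,\dots,\mathcal X_H$, a terminal layer $\mathcal X_{H+1}=\{\bot\}$, and $A$ actions. We write $c=(x,a)$ for a state-action pair. Given $c_h=(x_h,a_h)$, the reward $r_h$ and next state $x_{h+1}$ are drawn from an unknown joint law whose state marginal is $P(c_h)$. Rewards are nonnegative and sum to at most $1$ along any trajectory from any state. The optimal value functions are $Q^\star$ and $V^\star$.

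In episode $t$, an adaptive adversary chooses $x_1^t$. The learner runs one trajectory and receives total reward $R^t$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^\star(x_1^t)-R^t\big).$$

The learner has a finite class $\mathcal F$ with $|\mathcal F|\ge2$. A *hypothesis* $f\in\mathcal F$ consists of

- a function $Q_f$ from pairs to $[0,1]$, and
- for each pair $c$ in layer $h$, a nonempty set $\mathcal P_f(c)\subseteq\Delta(\mathcal X_{h+1})$.

Let $V_f(x)=\max_aQ_f(x,a)$ and $V_f(\bot)=0$. Let $\pi_f$ be greedy for $Q_f$, with fixed tie-breaking. A kernel $K$ is *allowed by $f$* if $K(c)\in\mathcal P_f(c)$ for all $c$. We write $\overline{\mathcal P}_f(c)$ for the closed convex hull, and $\mathcal Y(c)$ for the union of the supports of all distributions in $\bigcup_f\mathcal P_f(c)$.

We call $\mathcal F$ *support-only* if $\overline{\mathcal P}_f(c)=\Delta(\mathcal Y(c))$ for all $f$ and $c$. Such a class is just a value class together with a list of possible successors for each pair.

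For a kernel $K$, a policy $\pi$ and a given initial state, $d_h^{K,\pi}$ is the law of $c_h$. For $p\in\Delta(\mathcal F)$, the symbol $\mathbb E_p$ denotes the average over $f\sim p$.

## 3 Challenges for Existing Algorithms

In a *contextual MDP* [9], a state is a pair $(\xi,s)$. The context $\xi$ is constant during an episode, and $s$ takes at most $S$ values per layer. An adaptation of the construction of Foster et al. [2] shows that a fixed batch fails even in this model.

**Proposition 1.** *For every $N$ there is a family of contextual MDPs with $N$ uniformly distributed contexts, $H=S=3$ and $A=2$, with the following properties. Only two functions $Q^\star$ occur in the family. A known distribution $\mu$ satisfies $\Pr^\pi(c_h=c)\le10\mu(c)$ for all $\pi,h,c$. Yet every algorithm given $n$ independent transitions from $\mu$ has expected suboptimality at least $(1-n^2/N)/16$ on some member.*

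We therefore let the batch grow, but the standard online analyses do not apply either. Squared Bellman errors cannot be estimated directly, since contexts need not repeat and backups need not lie in the class. Average Bellman errors can be estimated, but they sum over contexts, so the natural bound on the Bellman rank [14] grows with $N$. Importance weighting can test all hypotheses on shared trajectories, but its weights can reach $A^H$.

Occupancy ratios would be much smaller weights. They depend on the unknown transitions in the current context, which are observed for only one episode. Our main observation is that the true ratios are unnecessary. It suffices to have good weights for a worst-case kernel.

## 4 Betting Q-Iteration

The algorithm maintains a distribution $p$ over hypotheses. At each pair, it makes every hypothesis bet on its own Bellman equation and its own constraints. Given a parameter $\beta\in(0,1]$, a *bet* at $c$ is a collection $(w_f,g_f)_{f\in\mathcal F}$ such that
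$$0\le w_f\le2/\beta,\qquad \mathbb E_p w_f=1,$$
$$g_f:\mathcal Y(c)\to[-1,1],\qquad \langle P',g_f\rangle\le0\quad\text{for all }P'\in\mathcal P_f(c).$$
Here $w_f$ is the stake on the temporal-difference error of $f$, and $g_f$ is a test of $\mathcal P_f(c)$. The bets form a compact convex set, which contains $w\equiv1$, $g\equiv0$.

We choose each bet against the least favorable successor. For a parameter $\lambda\ge0$, put $U(\bot)=0$, $U(x)=\max_aU(x,a)$ and
$$U(c)=\max_{(w,g)}\ \min_{y\in\mathcal Y(c)}\Big\{\mathbb E_p\big[w_f\,(Q_f(c)-V_f(y))-\beta w_f^2+\lambda g_f(y)\big]+U(y)\Big\}.\tag{1}$$
This backup uses no estimate of the rewards or transitions.

> **Algorithm 1: Betting Q-Iteration (Bet-QI)**
>
> **Input:** $\mathcal F,\beta,\lambda$. Set $\eta=\beta/(36H)$ and let $p$ be uniform.
>
> For each episode:
>
> 1. Compute $U$ and the maximizing bets in (1) by backward induction.
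> 2. Play $a_h\in\arg\max_aU(x_h,a)$ for $h=1,\dots,H$. Let $(w_{h,f},g_{h,f})_f$ be the bet at $c_h$, and let $R=\sum_hr_h$.
> 3. With $\delta_{h,f}=Q_f(c_h)-r_h-V_f(x_{h+1})$, set
> $$\ell_f=R-V_f(x_1)+\sum_{h=1}^H\Big(w_{h,f}\delta_{h,f}-\tfrac\beta2w_{h,f}^2+\lambda g_{h,f}(x_{h+1})\Big).$$
> 4. Replace $p_f$ by $p_fe^{-\eta\ell_f}$ and normalize.

Throughout, we take $\lambda=0$ if $\mathcal F$ is support-only and $\lambda=6H$ otherwise. Step 1 is needed only at pairs reachable from $x_1$ through the sets $\mathcal Y(c)$. In a contextual MDP it therefore consists of at most $SAH$ concave programs in $|\mathcal F|$ variables, whatever the number of contexts.

## 5 Analysis

We state the results here and give full proofs in the appendix.

### 5.1 Main results for Bet-QI

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies $\|Q_{f^\star}-Q^\star\|_\infty\le\epsilon$ and $P(c)\in\overline{\mathcal P}_{f^\star}(c)$ for all $c$.

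**Definition 1 (Growth function and certified coverability).** Let
$$\Lambda(n)=\sup\ \sum_c\max_{i\le n}d_h^{K,\pi_{f_i}}(c),\qquad C=\sup_n\Lambda(n).$$
The first supremum is over initial states, layers $h$, hypotheses $f_1,\dots,f_n$, and kernels $K$ allowed by some hypothesis.

Both quantities are properties of $\mathcal F$, and $1\le\Lambda(n)\le n$. They are computed from one initial state at a time, so the number of initial states plays no role. Define
$$\Gamma(\beta)=H\min\Big\{8C\beta\ln\frac{10}\beta,\ \min_{1\le n\le1/(2\beta)}\Big(3n\beta+\frac{4\Lambda(n)}n\Big)\Big\},$$
where an empty minimum is $+\infty$.

**Theorem 1 (Regret without completeness).** *Under Assumption 1, for $0<\beta\le1/(\lambda+1)$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac{36H\ln|\mathcal F|}\beta+T\Big(\Gamma(\beta)+\beta H(\lambda+1)^2+\frac{2H\epsilon^2}\beta+\epsilon\Big).\tag{2}$$
*In particular, with $\widetilde C=C+(\lambda+1)^2$ and a suitable $\beta$,*
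$$\mathrm{Reg}_T=O\Big(H\sqrt{\widetilde C}\,\big(\sqrt{T\ln|\mathcal F|}+\epsilon T\big)\ln(\widetilde CT)\Big).$$

*Proof sketch.* By the minimax theorem, the worst successors in (1) can be described by one auxiliary Markov kernel $K$. We compare the optimal stakes with the ratios between the occupancy of $\pi_f$ under $K$ and the average occupancy. With these ratios, the Bellman residuals under $K$ telescope to $\mathbb E_pV_f(x_1)$.

If $K$ is close to an allowed kernel, coverability controls the size of the ratios. Otherwise the tests $g_f$ compensate for the discrepancy. Either way, $U(x_1)\ge\mathbb E_pV_f(x_1)-\Gamma(\beta)$.

Since (1) protects against every successor, the average loss is almost nonnegative on every trajectory of the true MDP. The expected loss of $f^\star$ is at most minus the regret, up to approximation error. Exponential weights then bounds the regret. $\square$

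The kernel $K$ may be far from $P$. This is why we use a local certificate: it continues to hold after the rows have been chosen separately.

For $H=1$ we have $C\le A$, and realizable contextual bandits have worst-case regret $\Omega(\sqrt{AT\ln|\mathcal F|/\ln A})$ for large $T$ [8]. Thus the dependence on $C$, $T$ and $\ln|\mathcal F|$ cannot be improved beyond logarithms.

In the following corollaries, $\mathcal Q$ is any finite class of $[0,1]$-valued functions containing $Q^\star$.

**Corollary 1 (Contextual MDPs and local moves).** *Suppose the transitions are supported on a known graph in which at most $S$ states of each layer can be reached from any one initial state. Then*
$$\mathrm{Reg}_T=\widetilde O\big(H\sqrt{SAT\ln|\mathcal Q|}\big).$$

This covers every contextual MDP with $S$ states, with adversarial contexts. It also covers nearest-neighbor motion on a $d$-dimensional grid of any size, with $S\le(2H+1)^d$.

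The *spanning capacity* $\mathfrak C$ of a policy class [13] is the largest number of pairs that its members reach in one layer of a deterministic MDP with a fixed initial state.

**Corollary 2 (No knowledge of the dynamics).** *If the greedy policies of $\mathcal Q$ have spanning capacity $\mathfrak C$, then in every MDP with $Q^\star\in\mathcal Q$,*
$$\mathrm{Reg}_T=\widetilde O\big(H\sqrt{\mathfrak C\,T\ln|\mathcal Q|}\big).$$

**Corollary 3 (Input-driven MDPs).** *Let $x=(\xi,s)$ with $s\in[S]$. Suppose that, given the current state and action, the next input is drawn from $E^\star(\cdot\mid\xi)$, where $E^\star$ lies in a known finite class $\mathcal E$. The reward and the next value of $s$ may depend arbitrarily on $(\xi,s,a,\xi')$. Then*
$$\mathrm{Reg}_T=\widetilde O\big(H\sqrt{(SA+H^2)\,T\ln(|\mathcal Q||\mathcal E|)}\big).$$

Here only the part of the system that ignores the agent is modeled. All effects of actions are handled through $Q^\star$.

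### 5.2 Main results for general families of dynamics

Fix arbitrary nonempty sets $\mathcal P(c)$, and consider all kernels with $K(c)\in\mathcal P(c)$ for every $c$. Define $\Lambda_{\mathcal P}$ as in Definition 1, using these kernels and all deterministic Markov policies. Put
$$n_{\mathcal P}(\alpha)=\min\{n\ge1:\Lambda_{\mathcal P}(n)\le\alpha n\}.$$

Let $T_{\mathcal P}(\alpha,N)$ be the least number of episodes with the following property. For every value class of size at most $N$, some learner returns a policy of expected suboptimality at most $\alpha$ in every MDP whose kernel is in the family and whose $Q^\star$ is in the class. Initial states are drawn from an arbitrary fixed distribution.

**Theorem 2 (When realizability is enough).** *For every $\mathcal P$, $\alpha\in(0,1/8)$ and $N\ge2$,*
$$T_{\mathcal P}(\alpha,N)=O\Big(\frac{H^2\big(n_{\mathcal P}(\alpha/(8H))+H^2\big)\ln N}{\alpha^2}\Big).$$
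*Conversely, if $N\ge n_{\mathcal P}(8\alpha)$, then*
$$T_{\mathcal P}(\alpha,N)\ge12\alpha^2\big(n_{\mathcal P}(8\alpha)-1\big)-1,$$
*even if the kernel is revealed to the learner.*

Consequently, a locally constrained family admits polynomial sample complexity for all realizable classes exactly when it does so with known dynamics.

## 6 Related Work

For fixed batches, Xie and Jiang [15] remove completeness under a stronger, row-wise concentrability condition. Jia et al. [3] explain the difficulty of offline evaluation through an aggregated Markov kernel. The idea of working in an auxiliary kernel that inherits row-wise conditions comes from this line of work. Liu, Snyder and Wei [16] show that under partial coverage, even completeness for the optimality operator is insufficient.

The closest online results assume coverability together with completeness [4], density ratio realizability [5], a model class [6], or resets [7]. Those results need no local certificate, so Theorem 1 does not contain them. Work on contextual MDPs models the rewards and transitions [10–12], and in exchange often achieves oracle efficiency. Dong, Van Roy and Zhou [17] avoid completeness for a known state aggregation, with regret depending on the number of aggregate states. Input-driven MDPs are studied in [18]. Jia et al. [13] prove a superpolynomial lower bound for agnostic online RL with bounded spanning capacity, and an upper bound under an additional sunflower condition. Lemma 1 below extends their identity between spanning capacity and worst-case coverability.

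Several ingredients of the algorithm are borrowed. The worst-case backup is robust dynamic programming over rectangular sets [19]. Optimizing the estimates fed to exponential weights follows exploration by optimization [20, 21], whose analysis also passes to convex hulls. The bonus $V_f(x_1)$ is Zhang's feel-good term [22], and posterior-ratio weights are familiar from decoupling arguments [22, 23]. The new step is to combine these in the backup (1) and to bound its value by coverability (Lemma 4).

## 7 Discussion & Conclusion

Once the learner can collect data, locally certified coverage makes Bellman completeness unnecessary. The result has several limits. It is not a fixed-batch guarantee, and Proposition 1 shows that concentrability would not supply one. It does not treat coverable MDPs for which no small class of certificates is available, such as those with entirely unmodeled exogenous dynamics. The algorithm enumerates $\mathcal F$ and the locally reachable states, so in general the contribution is statistical. We do not know the optimal power of $H$.

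## 8 Broader Impact

This work is theoretical. The algorithm explores, and it makes no promise about any individual episode. Applications such as the clinical example would need separate safety constraints.

---

Appendix A constructs the auxiliary kernel, and Appendix B analyzes the backup. Appendix C proves the theorems and corollaries, and Appendix D proves Proposition 1. The only external tool is the minimax theorem for continuous concave–convex functions on compact convex subsets of Euclidean space.

## A Definition of the Auxiliary Kernel

**Lemma 1.** *The value of $\Lambda(n)$ is unchanged if every $\mathcal P_f(c)$ is replaced by $\overline{\mathcal P}_f(c)$.*

*Proof.* A trajectory uses each row of $K$ at most once. So $d_h^{K,\pi}(c)$ is affine in any one row when the others are fixed. Hence $\sum_c\max_id_h^{K,\pi_{f_i}}(c)$ is continuous and convex in each row. Its supremum over that row is the same on a set and on its closed convex hull. Apply this to the finitely many rows in turn. $\square$

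For the rest of Appendices A and B, fix an initial state $x_1$ and a distribution $p$ of full support.

The minimum in (1) is unchanged if $y$ is drawn from a distribution on $\mathcal Y(c)$. The resulting objective is linear in this distribution and concave in the bet. The minimax theorem therefore gives $K(c)\in\Delta(\mathcal Y(c))$ such that
$$U(c)-\langle K(c),U\rangle=\max_{(w,g)}\mathbb E_p\big[w_fB_f(c)-\beta w_f^2+\lambda\langle K(c),g_f\rangle\big],\tag{3}$$
where
$$B_f(c)=Q_f(c)-\langle K(c),V_f\rangle\in[-1,1].$$
These rows define the auxiliary kernel $K$. For $c$ in layer $h$, set
$$d_f(c)=d_h^{K,\pi_f}(c),\qquad\bar d(c)=\mathbb E_pd_f(c),\qquad D_f(c)=\min_{P'\in\overline{\mathcal P}_f(c)}\mathrm{TV}(K(c),P').$$
Finally, let $D=\sum_c\bar d(c)\,\mathbb E_pD_f(c)$, where the sum is over all layers. For a support-only class, $D=0$. Thus in both cases our choice of $\lambda$ gives
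$$\lambda D=6HD.\tag{4}$$

**Lemma 2.** *For any feasible stakes $w(c)$ at the pairs with $\bar d(c)>0$,*
$$U(x_1)\ge\sum_c\bar d(c)\,\mathbb E_p\big[w_f(c)B_f(c)-\beta w_f(c)^2\big]+\lambda D.$$

*Proof.* By the minimax theorem,
$$D_f(c)=\max_{u:\mathcal Y(c)\to[0,1]}\Big(\langle K(c),u\rangle-\max_{P'\in\overline{\mathcal P}_f(c)}\langle P',u\rangle\Big).$$
For a maximizing $u$, the function $g_f=u-\max_{P'}\langle P',u\rangle$ is a feasible test with $\langle K(c),g_f\rangle=D_f(c)$. Substitute these tests and the given stakes in (3), multiply by $\bar d(c)$, and sum over $c$.

On the left, use $U(x,a)\le U(x)$. Each $d_f$ obeys the flow equations of $K$, and so does their average. The left side therefore telescopes to at most $U(x_1)$. $\square$

## B Proofs for the Planning Step

Put $\omega_f(c)=d_f(c)/\bar d(c)$ wherever $\bar d(c)>0$, so that $\mathbb E_p\omega_f(c)=1$. Let $\Pr_h$ and $\mathbb E_h$ refer to drawing $f\sim p$ and then $c\sim d_h^{K,\pi_f}$. Write $\omega=\omega_f(c)$ for the resulting random ratio.

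**Lemma 3 (Tail of the occupancy ratio).** *For every layer $h$ and integer $n\ge1$,*
$$\Pr\nolimits_h(\omega>2n)\le\frac{2\Lambda(n)}n+2D.$$

*Proof.* By the definition of $D$, some $f_0$ satisfies $\sum_c\bar d(c)D_{f_0}(c)\le D$. Let $K_0(c)$ be a point of $\overline{\mathcal P}_{f_0}(c)$ nearest to $K(c)$ in total variation. Coupling the trajectories of $\pi_f$ under the two kernels until they first differ gives
$$\mathrm{TV}\big(d_h^{K,\pi_f},d_h^{K_0,\pi_f}\big)\le\sum_cd_f(c)D_{f_0}(c).$$
The $p$-average of the right side is at most $D$.

Let $G_f$ be the set of pairs in layer $h$ with $d_f(c)>2n\bar d(c)$. By Markov's inequality, each fixed $c$ lies in $G_f$ with $p$-probability at most $1/(2n)$. Draw $f_1,\dots,f_n$ independently from $p$ and form the disjoint sets
$$G_i'=G_{f_i}\setminus\bigcup_{j\ne i}G_{f_j}.$$
Conditionally on $f_i$, each member of $G_{f_i}$ remains in $G'_i$ with probability at least $1/2$. Hence
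$$\mathbb E\,d_{f_i}(G_i')\ge\tfrac12\Pr\nolimits_h(\omega>2n).$$

On the other hand, disjointness and Lemma 1 give $\sum_id_h^{K_0,\pi_{f_i}}(G_i')\le\Lambda(n)$ for every draw. Changing from $K_0$ to $K$ and taking expectations, we obtain
$$\tfrac n2\Pr\nolimits_h(\omega>2n)\le\mathbb E\sum_id_{f_i}(G_i')\le\Lambda(n)+nD.\qquad\square$$

**Lemma 4 (Value of the backup).** $U(x_1)\ge\mathbb E_pV_f(x_1)-\Gamma(\beta)$.

*Proof.* Since $\pi_f$ is greedy, telescoping along its trajectory under $K$ gives $\sum_cd_f(c)B_f(c)=V_f(x_1)$. Therefore
$$\sum_c\bar d(c)\,\mathbb E_p[\omega_f(c)B_f(c)]=\mathbb E_pV_f(x_1).\tag{5}$$

Fix $W\in[1,1/\beta]$. At each pair with $\bar d(c)>0$, omitting the argument $c$, define
$$m=\mathbb E_p[\omega_f\mathbf 1\{\omega_f>W\}]\in[0,1],\qquad w_f=\omega_f\mathbf 1\{\omega_f\le W\}+m.$$
These stakes have mean $1$ and are at most $W+1\le2/\beta$, so they are feasible. They also satisfy $\mathbb E_p|w_f-\omega_f|\le2m$ and
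$$\mathbb E_pw_f^2=\mathbb E_p[\omega_f^2\mathbf 1\{\omega_f\le W\}]+2m-m^2\le\mathbb E_p[\omega_f^2\mathbf 1\{\omega_f\le W\}]+1.$$
Insert them in Lemma 2 and use (4), (5) and $|B_f|\le1$. This gives
$$U(x_1)\ge\mathbb E_pV_f(x_1)+6HD-\sum_{h=1}^HL_h,\tag{6}$$
where
$$L_h=\beta+\beta\,\mathbb E_h[\omega\mathbf 1\{\omega\le W\}]+2\Pr\nolimits_h(\omega>W).$$

First take $W=2n$ with $1\le n\le1/(2\beta)$. Lemma 3 gives
$$L_h\le3n\beta+4\Lambda(n)/n+4D.$$

Next take $W=1/\beta$. For all $y\ge1$ we have $\Pr_h(\omega>y)\le8C/y+2D$. This is trivial for $y<2$. For $y\ge2$ it follows from Lemma 3 with $n=\lfloor y/2\rfloor\ge y/4$. Integrating,
$$\mathbb E_h[\omega\mathbf 1\{\omega\le W\}]\le\int_0^W\Pr\nolimits_h(\omega>y)\,dy\le1+8C\ln W+2DW.$$
Since $C\ge1$ and $8\ln10>18$, it follows that
$$L_h\le2\beta+8C\beta\ln(1/\beta)+16C\beta+6D\le8C\beta\ln(10/\beta)+6D.$$

For either choice of $W$, the term $6HD$ in (6) absorbs the terms involving $D$. Taking the best choice proves the lemma. $\square$

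## C Proofs of the Main Theorems

### C.1 Proof of Theorem 1

*Step 1: the average loss on any trajectory.* Fix an episode and put $N_f=\sum_hw_{h,f}^2$. Assumption 1 ensures that $x_{h+1}\in\mathcal Y(c_h)$ almost surely. Because the action is greedy and $\mathbb E_pw_{h,f}=1$, (1) implies
$$U(x_h)\le r_h+\mathbb E_p\big[w_{h,f}\delta_{h,f}-\beta w_{h,f}^2+\lambda g_{h,f}(x_{h+1})\big]+U(x_{h+1}).$$
Sum over $h$ and apply Lemma 4:
$$\mathbb E_p\ell_f\ge U(x_1)-\mathbb E_pV_f(x_1)+\tfrac\beta2\mathbb E_pN_f\ge\tfrac\beta2\mathbb E_pN_f-\Gamma(\beta).\tag{7}$$

*Step 2: exponential weights.* We have $|\delta_{h,f}|\le2$ and $\frac\beta2w_{h,f}^2\le w_{h,f}$. Hence
$$|\ell_f|\le3\sum_hw_{h,f}+H(\lambda+1).$$
This gives $\eta|\ell_f|\le\frac16+\frac{\beta(\lambda+1)}{36}\le1$. By Cauchy–Schwarz it also gives
$$\ell_f^2\le18HN_f+2H^2(\lambda+1)^2.$$
Now use $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with (7). The terms in $N_f$ cancel because $18\eta H=\beta/2$, leaving
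$$\ln\mathbb E_pe^{-\eta\ell_f}\le-\eta\,\mathbb E_p\ell_f+\eta^2\,\mathbb E_p\ell_f^2\le\eta\big(\Gamma(\beta)+\beta H(\lambda+1)^2\big).$$
Over $T$ episodes, the left sides sum to
$$\ln\Big(\frac1{|\mathcal F|}\sum_fe^{-\eta\sum_t\ell_f^t}\Big)\ge-\ln|\mathcal F|-\eta\sum_t\ell_{f^\star}^t.$$
Therefore, almost surely,
$$-\sum_t\ell^t_{f^\star}\le\frac{\ln|\mathcal F|}\eta+T\big(\Gamma(\beta)+\beta H(\lambda+1)^2\big).\tag{8}$$

*Step 3: the loss of $f^\star$.* The bet at $c_h$ is fixed before $(r_h,x_{h+1})$ is drawn. Condition on everything up to $c_h$. Assumption 1 and the Bellman equation show that $\delta_{h,f^\star}$ has mean at most $2\epsilon$, and that $g_{h,f^\star}(x_{h+1})$ has mean at most $0$. Moreover, $2\epsilon w-\beta w^2/2\le2\epsilon^2/\beta$ for all $w$, and $V_{f^\star}\ge V^\star-\epsilon$. Thus
$$\mathbb E\,\ell_{f^\star}^t\le\mathbb E\big[R^t-V^\star(x_1^t)\big]+\epsilon+\frac{2H\epsilon^2}\beta.$$
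Taking expectations in (8) proves (2).

*Step 4: tuning.* Let $J=\ln|\mathcal F|+T\epsilon^2$. If $J>T$, the second claim follows from $\mathrm{Reg}_T\le T$. Otherwise choose $\beta=\sqrt{J/(\widetilde CT)}$, which is at most $1/(\lambda+1)$. Then (2) is at most
$$\big(36+8\ln(10/\beta)\big)H\sqrt{\widetilde CTJ}+\epsilon T.$$
Since $J\ge\ln2$ and $\widetilde C\ge2$, we have $\ln(10/\beta)=O(\ln(\widetilde CT))$. $\square$

### C.2 Proofs of the corollaries

We apply Theorem 1 with $\epsilon=0$. The case $|\mathcal Q|=1$ is trivial.

For Corollary 1, take $\mathcal P_f(c)$ to be all distributions on the successors of $c$ in the graph. This class is support-only. From a fixed initial state, at most $SA$ pairs of a layer have positive occupancy, so $C\le SA$.

For Corollary 2, take $\mathcal P_f(c)$ to be all point masses on the next layer. The class is again support-only, and the convex hulls contain every possible row. The allowed kernels are exactly the deterministic ones, so $C=\mathfrak C$.

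For Corollary 3, index hypotheses by $(Q,E)\in\mathcal Q\times\mathcal E$. Let $\mathcal P_f(\xi,s,a)$ contain all laws of $(\xi',s')$ whose first marginal is $E(\cdot\mid\xi)$. Under an allowed kernel, the law $\nu_h$ of $\xi_h$ does not depend on the policy. Every occupancy satisfies $d_h(\xi,s,a)\le\nu_h(\xi)$, so $C\le SA$. $\square$

### C.3 Proof of Theorem 2

*Upper bound.* Attach the sets $\mathcal P(c)$ to every value function, so that $\Lambda\le\Lambda_{\mathcal P}$. Put
$$n=n_{\mathcal P}\Big(\frac\alpha{8H}\Big),\qquad\beta=\frac\alpha{200H(n+H^2)}.$$
Then $n\le1/(2\beta)$ and $\beta\le1/(\lambda+1)$, and
$$\Gamma(\beta)+\beta H(\lambda+1)^2\le\frac\alpha2+3nH\beta+49H^3\beta\le\frac{3\alpha}4.$$
By (2), $\mathrm{Reg}_T\le\alpha T$ once $T\ge144H\ln N/(\alpha\beta)$. Return the greedy policy of a uniformly chosen episode. Its expected suboptimality is $\mathrm{Reg}_T/T$.

*Lower bound.* Put $n=n_{\mathcal P}(8\alpha)-1$. This is at least $1$, because $\Lambda_{\mathcal P}(1)=1>8\alpha$. By minimality, there are a kernel $K$ in the family, an initial state, a layer $h$ and policies $\pi_1,\dots,\pi_n$ with
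$$\sum_c\max_id_h^{K,\pi_i}(c)>8\alpha n.$$
Assign each pair to a maximizing index. This produces disjoint sets $G_i$ with $\sum_id_h^{K,\pi_i}(G_i)>8\alpha n$. Each summand is at most $1$, so the set $I=\{i:d_h^{K,\pi_i}(G_i)\ge4\alpha\}$ has more than $4\alpha n$ elements.

For $i\in I$, let $M_i$ have this kernel and initial state, with reward $1$ on $G_i$ and $0$ elsewhere. Its optimal value is at least $4\alpha$. Give the learner $K$ and the class of these at most $n$ optimal value functions.

Run the learner for $T$ episodes, and run its output as episode $T+1$. Until the first visit to $G_i$, the interaction with $M_i$ has the same law as the interaction with zero rewards. So the expected value of the output in $M_i$ is at most the probability $q_i$ of visiting $G_i$ during the $T+1$ zero-reward episodes. Each episode visits at most one of the sets, and hence $\sum_iq_i\le T+1$.

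A successful learner needs $q_i\ge3\alpha$ for all $i\in I$. It follows that $T+1\ge3\alpha|I|>12\alpha^2n$. $\square$

## D Proof of Proposition 1

Each context $\xi$ has a hidden bit $\sigma(\xi)$. Apart from the context, layer 1 has a single state $s$. Layer 2 has states $u_0$, $u_1$ and a sink, and layer 3 has a state $z$ and a sink. Sinks give no reward and lead to the next sink or to $\bot$. Actions matter only at $s$. With parameters $(\theta,\theta',\theta'')$, the dynamics are as follows.

- At $s$, action L gives reward $3/8$ and leads to the sink. Action R gives no reward and leads to $u_{\sigma(\xi)}$.
- State $u_{\sigma(\xi)}$ gives a Bernoulli$(\theta)$ reward and leads to the sink.
- With probability $1/2$, state $u_{1-\sigma(\xi)}$ gives no reward and leads to $z$. Otherwise it gives a Bernoulli$(\theta')$ reward and leads to the sink.
- State $z$ gives reward $\theta''$.

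The parameters are either $(\frac12,0,1)$ or $(\frac14,\frac12,0)$. In both cases $(\theta'+\theta'')/2=\theta$, so $Q^\star$ does not depend on $\sigma$, and only two optimal value functions occur.

Let $\mu$ be uniform over the contexts and the ten pairs whose state is not $z$. No policy reaches $z$, and every pair has probability at most $1/N$ under any policy. This proves the coverage claim.

Draw the bits $\sigma(\xi)$ independently and uniformly. With probability at least $1-n^2/N$, the batch has no repeated context. On that event, each sample involves a fresh bit. A sample at $u_0$ or $u_1$ then has outcome $(0,z)$ with probability $1/4$, and outcome $(1,\text{sink})$ with probability $\theta/2+\theta'/4=1/4$. Otherwise its outcome is $(0,\text{sink})$. Samples at other states do not involve the parameters. So on this event the data have the same law in both cases.

A policy that chooses R with average probability $\rho$ has suboptimality $(1-\rho)/8$ in the first case and $\rho/8$ in the second. Averaging over the two cases and over $\sigma$, the expected suboptimality is at least $(1-n^2/N)/16$. Some member of the family attains at least this average. $\square$
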